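# Pricing an Inventory with a Limited Number of Price Changes: Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

A firm sells $n$ items of one product by a deadline. Demand is Poisson, stationary and known, and the revenue rate is concave. Gallego and van Ryzin (1994) bounded the revenue that such a firm loses by never changing its price. We determine the order of the worst-case loss when $K$ changes are allowed. For $0\le K\le n$, the loss is at most a fraction $C/((K+1)\sqrt n)$ of the optimal dynamic revenue, where $C$ is an absolute constant. No smoothness, curvature or price bound is assumed. For every large $n$ there is a demand function on which this order cannot be improved. For fixed $K$ and $n\to\infty$, the fraction lost is at most $(1+o(1))/((1+K/\sqrt{27})\sqrt{2\pi n})$. We also treat costly price changes and, for $1\le K\le n$, finite price sets and nonconcave revenue rates.

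*(Dynamic Pricing; Inventory; Limited Price Changes; Intensity Control; Heuristics; Worst-Case Analysis)*

## 1. Introduction and Motivation

An optimal policy for selling a fixed stock revises the price at every sale and continuously between sales. A retailer that must reticket its goods can make only a few of these revisions. Theorem 3 of Gallego and van Ryzin (1994) covers the firm that makes none. With $n$ items, horizon $t$ and revenue-maximizing demand rate $\lambda^*$, a fixed price earns at least the fraction
$$1-\frac{1}{2\sqrt{\min\{n,\lambda^*t\}}}$$
of the optimal revenue. The strength of this guarantee is that it holds for all regular demand functions at once.

We ask for a guarantee of the same generality when $K$ price changes are allowed. For large $n$ and $0\le K\le n$, we prove that the worst-case relative loss has exact order
$$\frac{1}{(K+1)\sqrt n}.$$
In particular, order $\sqrt n$ changes are necessary and sufficient to keep the worst-case loss within the revenue of a bounded number of items.

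The usual comparison with the deterministic problem cannot give this result, because the optimal policy itself may fall short of the deterministic revenue by a fraction of order $1/\sqrt n$. Our heuristic instead simulates a nearly optimal policy on the demand observed so far, and reproduces its average selling pace one period later. By concavity, averaging loses no revenue. The delay creates a mismatch between planned sales and stock, which we show to be small.

### 1.1. Literature Review

Fixed prices are well understood. Gallego and van Ryzin remark that, when stock is scarce, their guarantee sharpens to $1-n^ne^{-n}/n!\approx1-1/\sqrt{2\pi n}$. Dütting, Fischer and Klimm (2016) prove this constant tight against dynamic pricing, in the limit of many buyers with regular valuations. Ma, Simchi-Levi and Zhao (2021) give guarantees of the same order for price calendars fixed in advance.

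A second line of work fixes a smooth demand function and scales stock and horizon together. Jasin (2014) obtains logarithmic absolute loss by reoptimizing, even infrequently. Chen, Jasin and Duenyas (2016) further limit the adjustments needed. Wang and Wang (2022) obtain bounded loss by reoptimizing every period, under strong concavity, smoothness and nondegeneracy. Where they apply, these results can be much stronger than ours. Their constants depend on the demand function, however, and our Theorem 3 shows that logarithmic loss with logarithmically many changes cannot hold uniformly. Reiman and Wang (2008) study one reoptimization in quantity-based control, and Ekbatani (2026) studies a fixed stock in a growing market.

Limits on price changes are modeled directly by Feng and Gallego (1995), who time a single change, and by Çelik, Muharremoglu and Savin (2009), who charge for changes. Bitran and Mondschein (1997) report that periodic reviews lose little against continuous pricing. Perez-Salazar, Singh and Toriello (2022) analyze few thresholds in the single-item prophet problem. We know of no published tight bound in terms of both $n$ and $K$ for the present model.

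Our methods use several established ideas: the time change of a point process (Brémaud 1981), the approximation of an adapted process by delayed averages, and the fixed-price estimate and logarithmic solution of Gallego and van Ryzin. For diffusions, error bounds for piecewise constant controls are given by Krylov (1999) and by Jakobsen, Picarelli and Reisinger (2019).

### 1.2. Overview and Outline

Section 2 states the model and some preliminary facts. Section 3 introduces the heuristic and proves explicit guarantees (Theorem 1), the main bound (Theorem 2) and a matching lower bound (Theorem 3). Discrete prices are treated in §4 and price-change costs in §5. Section 6 concludes. Three proofs are deferred to the appendix.

## 2. Assumptions, Formulation and Preliminary Results

### 2.1. Modeling Assumptions

The firm has $n\ge1$ items and a horizon $t>0$. It selects the intensity $\lambda$ of Poisson demand from an interval containing $0$ by charging the price $p(\lambda)$. We assume that the revenue rate $r(\lambda)=\lambda p(\lambda)$ is continuous and concave, that $r(0)=0$, and that $r$ has a least maximizer $\lambda^*\in(0,\infty)$.

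The *regular* demand functions of Gallego and van Ryzin also have a one-to-one correspondence between prices and intensities. Our upper bounds do not need this property. The example in our lower bound has it.

### 2.2. Formulation

Policies are non-anticipating and may randomize. The intensity is zero once the stock is gone. A *price change* is a change of intensity while items remain.

Let $J^*(n,t)$ be the optimal expected revenue. Let $J^K(n,t)$ be the supremum over policies that make at most $K$ changes on every sample path. We study
$$\rho(n,K)=\sup\left(1-\frac{J^K(n,t)}{J^*(n,t)}\right),$$
where the supremum is over all $t>0$ and all demand functions satisfying §2.1.

Throughout, $Z$ is a unit-rate Poisson process and $S_x$ is its $x$th jump time, with $S_0=0$. For $W=\sup_{u\le m}|Z(u)-u|$, Doob's inequalities give
$$EW\le2\sqrt m,\qquad P(W>z)\le2e^{-z^2/(4m)}\quad(0\le z\le m).\tag{1}$$

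### 2.3. Optimality Conditions and Structural Results

For stock $x\ge1$ and remaining time $s$, write
$$\Delta_x(s)=J^*(x,s)-J^*(x-1,s),\qquad h_x(s)=\partial_sJ^*(x,s),\qquad h_0=0.$$
The function $H(z)=\max_{0\le\lambda\le\lambda^*}\{r(\lambda)-\lambda z\}$ is nonnegative, nonincreasing and Lipschitz. The optimal revenue is the unique solution of
$$h_x=H(\Delta_x),\qquad J^*(x,0)=J^*(0,s)=0\tag{2}$$
(Gallego and van Ryzin 1994, §2.2.1). Let $\lambda^\circ(x,s)$ be the least maximizer in $H(\Delta_x(s))$.

We need a weak form of their structural theorem. The appendix proves it without assuming that $r$ is differentiable.

**Proposition 1.** *$\Delta_x(s)$ is nonnegative and nondecreasing in $s$, and $J^*(x,s)$ is concave in $s$.*

Define the *gap* of an intensity $\lambda$ by
$$g(x,s,\lambda)=H(\Delta_x(s))-r(\lambda)+\lambda\Delta_x(s)\ge0,$$
with $g=0$ when $x=0$. Consider a policy with bounded intensity $\lambda_w$, cumulative sales $N_w$ and gap $g_w$ at elapsed time $w$. For any stopping time $\zeta\le s$, Dynkin's formula and (2) give
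$$J^*(x,s)=E\left[\int_0^\zeta\big(r(\lambda_w)+g_w\big)\,dw+J^*(x-N_\zeta,s-\zeta)\right].\tag{3}$$
Thus a policy's loss is its expected cumulative gap. This yields a crude bound that is useful for small stocks.

**Lemma 1.** *For integers $m,j\ge1$ and all $\tau>0$,*
$$J^*(m,\tau)-J^{j-1}(m,\tau)\le 2mJ^*(m,\tau)/j.$$

**Proof.** We may assume $j\ge2m$. Put $\eta=2J^*(m,\tau)/j$. In state $(x,s)$, round $\Delta_x(s)$ down to a multiple $q$ of $\eta$, and use the least maximizer $\lambda$ in $H(q)$. Since $H$ is nonincreasing, $g\le\lambda\eta$. By (3), the loss is at most $m\eta$.

By Proposition 1, there are at most $1+\Delta_x(\tau)/\eta$ intervals of constant intensity while the stock is $x$. Their total is at most $m+J^*(m,\tau)/\eta\le j$. ∎

### 2.4. The Deterministic Bound and a Single Period

The deterministic revenue from a real quantity $b\ge0$ over time $a$ is
$$J^D(b,a)=a\,r(\min\{b/a,\lambda^*\}),\qquad J^D(b,0)=0.$$
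It is nondecreasing in both arguments, concave and positively homogeneous, and hence superadditive. Jensen's inequality gives $J^*\le J^D$ (Gallego and van Ryzin 1994, Theorem 2).

A *period* $(b,a)$ plans $b>0$ sales over time $a$, using the constant intensity $\min\{b/a,\lambda^*\}$. If $b>\lambda^*a$, the firm also writes items off its books by an independent Poisson stream with total mean $b-\lambda^*a$. When $a=0$, only write-offs occur.

Write-offs are purely an accounting device. In our heuristics, "stock" means stock on the books. Once it is exhausted, the firm leaves its price unchanged and we ignore further revenue.

Rescale the period to the interval $[0,b]$. Sales and write-offs together then form a unit-rate Poisson process until stock runs out, and each event brings expected revenue $J^D(b,a)/b$. Starting from stock $x$, the period earns
$$\frac{J^D(b,a)}b\,E\min\{Z(b),x\}=\frac{J^D(b,a)}b\,E\min\{b,S_x\}.\tag{4}$$
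Since $E(Z(b)-b)^+=\frac12E|Z(b)-b|\le\frac12\sqrt b$, we obtain
$$J^*(x,a)\ge J^0(x,a)\ge J^D(b,a)\left(1-\frac{\frac12\sqrt b+(b-x)^+}{b}\right).\tag{5}$$
The case $b=x$ is the fixed-price estimate of Gallego and van Ryzin.

## 3. Bounds and Heuristics

### 3.1. A Reference Policy

An optimal policy may sell quickly and save much of the horizon for a few very expensive items. Imitating it would make a small shortage costly. We therefore cap its intensity. For $\beta\in(1,\infty]$, the *reference policy* uses
$$\lambda^\beta(x,s)=\min\{\lambda^\circ(x,s),\ \beta x/s\}\qquad(x\ge1).$$

Start this policy from $(m,\tau)$ and drive it by $Z$. That is, if $\Lambda_w$ is its cumulative intensity at time $w$, its stock is $X(\Lambda_w)$, where $X(u)=(m-Z(u))^+$. Define
$$T(u)=\min\{\tau,\ \inf\{w:\Lambda_w\ge u\}\},\qquad\sigma(u)=\tau-T(u),\qquad\Gamma(u)=\int_0^{T(u)}g_w\,dw.$$
These quantities depend only on the path of $Z$ on $[0,u]$. For $\beta=\infty$ we have $\Gamma=0$. The next lemma is proved in the appendix.

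**Lemma 2.** *For $1<\beta<\infty$ there are constants $C_\beta,c_\beta>0$, depending only on $\beta$, such that*
$$\Gamma(u)\le C_\beta\,u\,e^{-c_\beta X(u)}J^D(m,\tau).\tag{6}$$
*Moreover, if $X(u)>0$, then*
$$\sigma(u)\le\tau\exp\left(-\int_0^u\frac{dz}{\beta X(z)}\right).\tag{7}$$

### 3.2. The Lagged-Average Heuristic

Fix weights $0<\theta_0\le\theta_1\le\dots\le1$. The firm runs consecutive periods $(B_k,a_k)$. Put $u_0=0$ and $u_{k+1}=u_k+B_k$. The rescaled events of period $k$ supply the increments of $Z$ on $[u_k,u_{k+1}]$, and the firm simulates the reference policy on this same path. Write
$$X_k=X(u_k),\qquad\sigma_k=\sigma(u_k),\qquad L_k=\int_{u_k}^{u_{k+1}}\mathbf 1\{X(u)>0\}\,du.$$
Thus $X_k$ is the firm's stock at the start of period $k$. Also $L_k=B_k$ whenever $X_{k+1}>0$.

**LA Heuristic.** Set $(B_0,a_0)=\theta_0\,(m,\tau)$. At the end of period $k$, set
$$(B_{k+1},a_{k+1})=(1-\theta_k)\,(L_k,\ \sigma_k-\sigma_{k+1})+(\theta_{k+1}-\theta_k)\,(X_{k+1},\sigma_{k+1}).\tag{8}$$

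The first term replays, at reduced scale, what the reference policy has just done. The second takes over a share of its remaining stock and time. For the analysis, we continue (8) after the stock is gone.

Put $F_k=J^D(B_k,a_k)$, $V_k=J^*(X_k,\sigma_k)$ and $p_k=F_k/B_k$, with $0/0=0$. By (4), the expected revenue in period $k$ is
$$E[p_kL_k]=E[F_k-p_k(B_k-L_k)].\tag{9}$$

**Lemma 3.** *The heuristic never exceeds the horizon. The time left at the start of period $k$ is $\tau_k=a_k+(1-\theta_k)\sigma_k$, and $\tau_{k+1}=(1-\theta_k)\sigma_k$. For every $k$,*
$$J^*(m,\tau)\le E\Big[\sum_{i=0}^kF_i+(1-\theta_k)V_k+\Gamma(u_k)\Big].\tag{10}$$

**Proof.** We have $\tau_0=\tau$, and (8) gives $\tau_{k+1}=(1-\theta_k)\sigma_k=\tau_k-a_k\ge0$. This proves the claims about time.

Between $T(u_k)$ and $T(u_{k+1})$, the reference policy uses time $\sigma_k-\sigma_{k+1}$ and accumulates intensity at most $L_k$. By Jensen's inequality, its integrated revenue rate there is at most $J^D(L_k,\sigma_k-\sigma_{k+1})$. The strong Markov property of $Z$ and (3) therefore give
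$$EV_k\le E\big[J^D(L_k,\sigma_k-\sigma_{k+1})+V_{k+1}+\Gamma(u_{k+1})-\Gamma(u_k)\big].$$
By (8), superadditivity and $J^D\ge J^*$,
$$F_{k+1}\ge(1-\theta_k)J^D(L_k,\sigma_k-\sigma_{k+1})+(\theta_{k+1}-\theta_k)V_{k+1}.$$
Multiply the first inequality by $1-\theta_k$ and combine it with the second. It follows that the right side of (10) is nondecreasing in $k$. At $k=0$ it equals $\theta_0J^D(m,\tau)+(1-\theta_0)J^*(m,\tau)\ge J^*(m,\tau)$. ∎

### 3.3. Explicit Performance Guarantees

Define
$$v_0=1,\qquad v_{j+1}=v_j\big(1-2\sqrt{v_j/27}\big).$$
Since $(1-2z)^{-1/2}\ge1+z$, we have $v_{j+1}^{-1/2}\ge v_j^{-1/2}+27^{-1/2}$. Consequently,
$$\sqrt{v_K}\le\frac1{1+K/\sqrt{27}},\qquad\sum_{j\ge0}v_j\le1+\sqrt{27}.\tag{11}$$

**Theorem 1.** *(a) If $p(\lambda)\le\bar p$ for all $\lambda>0$, then for all $n$, $t$ and $K\ge0$,*
$$J^*(n,t)-J^K(n,t)\le\bar p\left(\tfrac12\sqrt{nv_K}+1\right).$$
*(b) With no bound on prices, for every fixed $K\ge0$,*
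$$\limsup_{n\to\infty}\sqrt n\,\rho(n,K)\le\sqrt{\frac{v_K}{2\pi}}.$$

**Proof.** Run periods $0,\dots,K$ of the LA heuristic from $(n,t)$. Take $\theta_k=\sqrt{v_{K-k-1}/3}$ for $k<K$, and $\theta_K=\theta_{K+1}=1$. With $v_{-1}=0$, these weights satisfy
$$v_{K-k}=\theta_k^3+(1-\theta_k)v_{K-k-1}\qquad(0\le k\le K).\tag{12}$$
By (9) and (10),
$$J^*(n,t)-J^K(n,t)\le E\sum_{k=0}^Kp_k(B_k-L_k)+E\Gamma(u_K).\tag{13}$$

We first identify the total shortage $Q=\sum_{k=0}^K(B_k-L_k)$. Put $D_k=\theta_kX_k-B_k$, so that $D_0=0$ and $D_{K+1}=X_{K+1}$. By (8),
$$D_{k+1}=\theta_kX_{k+1}-(1-\theta_k)L_k=D_k+\theta_k(L_k-X_k+X_{k+1})+(B_k-L_k).\tag{14}$$
Hence $X_{K+1}=M+Q$, where
$$M=\sum_{k=0}^K\theta_k(L_k-X_k+X_{k+1}).$$
The terms of $M$ are multiples of successive increments of a stopped compensated Poisson process. Thus $EM=0$ and $EM^2=\sum_k\theta_k^2EL_k\le n$. The variables $Q$ and $X_{K+1}$ are nonnegative and cannot both be positive. Therefore $Q=M^-$, and $EQ=\frac12E|M|$.

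(a) Take $\beta=\infty$ and put $x_k=EX_k$, so that $EL_k=x_k-x_{k+1}$. Taking expectations in (14) gives
$$x_{k+1}=(1-\theta_k)x_k+e_k,\qquad e_k=E\sum_{i\le k}(B_i-L_i).$$
Here $0\le e_k\le e_K=EQ$. By (12),
$$\theta_k^2(x_k-x_{k+1})=v_{K-k}x_k-v_{K-k-1}x_{k+1}+(v_{K-k-1}-\theta_k^2)e_k.$$
The coefficient of $e_k$ is $\frac23v_{K-k-1}$ for $k<K$, and $-1$ for $k=K$. Summing and using (11),
$$4(EQ)^2\le EM^2\le nv_K+4EQ.$$
So $EQ\le\frac12\sqrt{nv_K}+1$. Since $p_k\le\bar p$, the claim follows from (13).

(b) Fix $\beta\in(1,\infty)$ and put $y_k=\prod_{i<k}(1-\theta_i)$. The variables $B_k,L_k,X_k$ do not depend on $t$ or on the demand function, so all error terms below are uniform in both.

Let $\mathcal E=\{W\le n^{2/3}\}$, with $m=n$ in (1). On $\mathcal E$, induction in (8) gives, for $k\le K$,
$$u_k=n(1-y_k)+O(n^{2/3}),\qquad X_k=ny_k+O(n^{2/3}),\qquad B_k=n\theta_ky_k+O(n^{2/3}).$$
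Since $y_K>0$, for large $n$ a shortage on $\mathcal E$ can occur only in period $K$.

For $K\ge1$, Lemma 3 and (7) give, on $\mathcal E$,
$$a_K=(1-\theta_{K-1})\sigma_{K-1}\le(1+o(1))\,t\,y_K^{1/\beta}.$$
The final bound also holds for $K=0$. By monotonicity and homogeneity of $J^D$,
$$p_K\le(1+o(1))\,y_K^{1/\beta-1}J^D(n,t)/n\quad\text{on }\mathcal E.$$

On every path, (8) gives $B_k\le\theta_kn$. Hence $F_k\le J^D(n,t)$ and $u_K\le Kn$. By (1) and (6), both $E\Gamma(u_K)$ and the contribution of $\mathcal E^c$ to (13) are $o(J^D(n,t)/\sqrt n)$.

Finally, $\min\{u_k,S_n\}/n\to1-y_k$ in probability for $k\le K+1$. By the functional central limit theorem for $Z$, the variable $M/\sqrt n$ is asymptotically normal with mean zero. Its limiting variance is $\sum_k\theta_k^3y_k$, which equals $v_K$ by (12). Because $EM^2\le n$, we get $EQ/\sqrt n\to\sqrt{v_K/(2\pi)}$.

By (5), $J^D(n,t)/J^*(n,t)\to1$ uniformly. Thus (13) yields
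$$\limsup_{n\to\infty}\sqrt n\,\rho(n,K)\le y_K^{1/\beta-1}\sqrt{v_K/(2\pi)}.$$
Let $\beta\downarrow1$. ∎

**Table 1. Coefficients in Theorem 1(b)**

| $K$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\sqrt{v_K/(2\pi)}$ | 0.399 | 0.313 | 0.261 | 0.226 | 0.200 | 0.180 |

The first entry is the known sharp constant for a fixed price. One change lowers it by more than 21%, and four changes nearly halve it.

### 3.4. The Main Bound

We now let $K$ grow with $n$, with no bound on prices.

**Theorem 2.** *There is an absolute constant $C$ such that, for every demand function satisfying §2.1, every $t>0$, every $n\ge1$ and every integer $0\le K\le n$,*
$$\frac{J^K(n,t)}{J^*(n,t)}\ge1-\frac{C}{(K+1)\sqrt n}.$$

The policy restarts the LA heuristic each time a fraction of the stock has been sold. The natural scale of the loss in state $(m,\tau)$ is
$$\Phi(m,\tau)=J^D(m,\tau)/\sqrt m.$$
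The next lemma shows that one run loses little and reduces this scale.

**Lemma 4.** *There are absolute constants $C_1,c_1>0$ with the following property. From any state $(m,\tau)$ with $m\ge1$, and for any integer $k\ge1$, the firm can run at most $2k$ periods, earning $R$ and reaching a state $(m',\tau')$, such that*
$$J^*(m,\tau)-E[R+J^*(m',\tau')]\le\frac{5\Phi(m,\tau)}k+C_1e^{-c_1m}J^D(m,\tau).\tag{15}$$
*In addition, with probability at least $1-C_1e^{-c_1m}$,*
$$m'\ge m/2\quad\text{and}\quad\Phi(m',\tau')\le0.94\,\Phi(m,\tau).\tag{16}$$

**Proof.** Use the LA heuristic with $\beta=5/4$ and constant weight $\theta=1-(3/4)^{1/k}$. Put $y_j=(1-\theta)^j$. By (8),
$$B_j\le\theta y_jm,\qquad u_j\le(1-y_j)m,$$
with equalities if $X_j>0$.

We run periods $0,\dots,j-1$, for a deterministic $j\in\{k+1,\dots,2k\}$ chosen below. Thus $(m',\tau')=(X_j,\tau_j)$ and $9/16\le y_j\le3/4$.

*Proof of (16).* By (1), the event $\mathcal E=\{W\le m/200\}$ fails with probability exponentially small in $m$. On $\mathcal E$,
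$$0.99(m-u)\le X(u)\le1.01(m-u)\qquad(0\le u\le7m/16).$$
Hence $X_j\ge0.99y_jm\ge m/2$ and $X_j\le1.01y_jm\le y_j^{3/4}m$.

Since $1.01\beta<4/3$, inequality (7) gives $\sigma_{j-1}\le\tau y_{j-1}^{3/4}$. So $\tau_j=(1-\theta)\sigma_{j-1}\le\tau y_j^{3/4}$. It follows that
$$\Phi(X_j,\tau_j)\le\frac{y_j^{3/4}}{\sqrt{0.99y_j}}\,\Phi(m,\tau)\le0.94\,\Phi(m,\tau).$$

*Proof of (15).* Superadditivity gives, on every path,
$$\sum_{i=0}^{2k}F_i\le J^D(m,\tau).\tag{17}$$
By (9) and (10), the left side of (15) is at most
$$E\Gamma(u_j)+E\sum_{i<j}p_i(B_i-L_i)+EY_j,$$
where $Y_j=F_j+(1-\theta)V_j-J^*(X_j,\tau_j)$.

The middle sum vanishes on $\mathcal E$ and is always at most $J^D(m,\tau)$. Together with (6), this bounds the first two terms by $C_1e^{-c_1m}J^D(m,\tau)$.

For the third term, write $\tau_j=\theta(a_j/\theta)+(1-\theta)\sigma_j$. Concavity in time gives
$$Y_j\le F_j-\theta J^*(X_j,a_j/\theta).$$
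Apply (5) with $b=y_jm$. We have $\theta J^D(b,a_j/\theta)\ge F_j$ and $b-X_j\le W$. Using also $J^*\ge0$, we obtain
$$Y_j\le F_j\,\frac{\frac12\sqrt m+W}{9m/16}.$$
By (17) and (1),
$$\sum_{j=k+1}^{2k}EY_j\le\tfrac{16}9\cdot\tfrac52\,\Phi(m,\tau)\le5\Phi(m,\tau).$$
Choose the $j$ that minimizes $EY_j$. ∎

**Proof of Theorem 2.** The case $K=0$ follows from (5). For $K\ge1$, put
$$\gamma=0.94,\qquad\alpha=\frac{1-\sqrt\gamma}4,\qquad k_i=\lfloor\alpha K\gamma^{i/2}\rfloor,\qquad\Phi_0=\Phi(n,t).$$
Starting from $(m_0,s_0)=(n,t)$, apply at step $i$ the first rule that fits.

1. If the preceding run violated (16), make no further price change.
2. If $k_i=0$, finish with the single period $(m_i,s_i)$.
3. If $m_i<n^{1/20}$, finish with the policy of Lemma 1, taking $j=\lfloor K/2\rfloor+1$.
4. Otherwise make the run of Lemma 4 with $k=k_i$, and call the resulting state $(m_{i+1},s_{i+1})$.

The runs use at most $\sum_i2k_i\le K/2$ periods. Hence the policy has at most $K+1$ intervals of constant intensity.

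The total loss is the expected sum of the losses (15) of the runs and the loss from the finishing state. Until rule 1 applies,
$$m_i\ge2^{-i}n,\qquad\Phi(m_i,s_i)\le\gamma^i\Phi_0.$$
We bound each contribution in turn.

*The runs.* If $k_i\ge1$, then $k_i\ge\alpha K\gamma^{i/2}/2$. So the first terms on the right of (15) total at most
$$\frac{10\,\Phi_0}{\alpha(1-\sqrt\gamma)K}.$$

*Exponential terms and rule 1.* There are at most $K\le n$ runs, and each starts with at least $n^{1/20}$ items. The second terms in (15) and the expected loss under rule 1 total at most
$$2C_1n\exp(-c_1n^{1/20})\,J^D(n,t)\le C_2n^{-3/2}J^D(n,t)\le C_2\Phi_0/K$$
for an absolute constant $C_2$.

*Rule 2.* Here $\gamma^i\le\gamma^{i/2}<1/(\alpha K)$. By (5), the loss is at most $\frac12\Phi(m_i,s_i)\le\Phi_0/(2\alpha K)$.

*Rule 3.* Here $2^{-i}<n^{-19/20}$. Since $\gamma<2^{-1/12}$, we have $\gamma^i\le n^{-19/240}$, while $m_i^{3/2}\le n^{18/240}$. By Lemma 1, the loss is at most
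$$4m_i^{3/2}\gamma^i\Phi_0/K\le4\Phi_0/K.$$

The total is at most an absolute constant times $\Phi_0/K$. By (5), $\Phi_0\le2J^*(n,t)/\sqrt n$, which completes the proof. ∎

### 3.5. A Matching Lower Bound

The order in Theorem 2 cannot be improved, even if the limit on changes need hold only in expectation.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that, for each $n\ge n_0$, some regular demand function has the following property when $t=n$. For every real $K\in[0,n]$, a policy whose expected number of price changes is at most $K$ earns at most*
$$\left(1-\frac{c}{(K+1)\sqrt n}\right)J^*(n,n).$$

The proof is in the appendix. In the example, marginal revenue falls by about one price unit over a range of intensities of width $1/\sqrt n$. Ordinary demand fluctuations move the optimal intensity across this range, so a posted price soon becomes stale.

Together, Theorems 2 and 3 give
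$$\frac{c}{(K+1)\sqrt n}\le\rho(n,K)\le\frac{C}{(K+1)\sqrt n}\qquad(n\ge n_0,\ 0\le K\le n).$$

## 4. Discrete Price Case

Suppose now that intensities must lie in a compact set $\mathcal A\subset[0,\infty)$ containing $0$. Assume only that $r$ is continuous on $\mathcal A$, with $r(0)=0$ and $\max r>0$. This covers finite price sets and nonconcave revenue rates. Suspending or resuming sales counts as a price change.

For finite price sets, Theorem 5 of Gallego and van Ryzin shows that one change is asymptotically optimal. The next result bounds the loss when more are allowed.

**Theorem 4.** *Under these assumptions, for $1\le K\le n$ and with $C$ as in Theorem 2,*
$$\frac{J^K(n,t)}{J^*(n,t)}\ge1-\frac{2C}{K\sqrt n}.$$

**Proof.** Let $\bar r$ be the concave envelope of $r$. It satisfies §2.1. It gives the same Hamiltonian as $r$ for $z\ge0$, and hence the same $J^*$.

Call $\lambda\in\mathcal A$ a *contact point* if $r(\lambda)=\bar r(\lambda)$. The least maximizer of $\bar r(\lambda)-\lambda z$ is a contact point. In particular, $\lambda^*$ and all intensities used in Lemma 1 are contact points.

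Take the policy of Theorem 2 for $\bar r$ with $K'=\lfloor(K-1)/2\rfloor$ changes. Consider a period $(b,a)$ whose intensity $\lambda$ is not a contact point. It has no write-offs, and $(\lambda,\bar r(\lambda))$ is a convex combination of two points on the graph of $r$ at contact points. Split the time $a$ in these proportions, and use the lower intensity first.

Rescale this period by cumulative intensity. The law of $Z$ is unchanged, so the rest of the policy is unaffected. On the rescaled interval $[0,b]$, the price is nonincreasing and has average $\bar r(\lambda)/\lambda$. The probability of being in stock is also nonincreasing. By Chebyshev's integral inequality, the split period earns at least the amount (4).

The new policy makes at most $2K'+1\le K$ changes, and $K'+1\ge K/2$. ∎

## 5. An Extension: Costly Price Changes

Return to the model of §2, and let each price change cost $\xi J^*(n,t)/n$. Thus $\xi$ is the cost relative to the optimal revenue per item.

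**Corollary 1.** *Let $n\ge n_0$ and $n^{-3/2}\le\xi\le n^{1/2}$. In the worst case over horizons and demand functions, the best revenue net of these costs falls short of $J^*(n,t)$ by a fraction of exact order $\xi^{1/2}n^{-3/4}$.*

**Proof.** Put $K=n^{1/4}\xi^{-1/2}\in[1,n]$. By Theorem 2, using at most $\lfloor K\rfloor$ changes gives a net relative loss of at most $(C+1)\xi^{1/2}n^{-3/4}$.

In the example of Theorem 3, a policy averaging more than $K$ changes pays a fraction at least $\xi K/n=\xi^{1/2}n^{-3/4}$. Any other policy loses a fraction at least $c/(2K\sqrt n)=\frac c2\xi^{1/2}n^{-3/4}$. ∎

For fixed $\xi$, the worst-case net loss is therefore the revenue of order $n^{1/4}$ items. For a fixed price it is of order $n^{1/2}$ items.

## 6. Conclusions

In the single-product model, allowing $K\le n$ price changes divides the worst-case loss of a fixed price by a factor of order $K+1$. This holds in the generality of the original fixed-price theorem.

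Several questions remain. The constant in Theorem 2 is very large as proved, so Theorem 1 is the result to use for numerical guarantees. We do not claim that its coefficients are sharp for $K\ge1$, and we have not determined the order of the loss for $K$ much larger than $n$. The demand function in Theorem 3 varies with $n$, and a fixed smooth one may need far fewer changes. Finally, our heuristic uses the solution of (2). It would be useful to obtain the same guarantee from a rule that avoids solving it.

## Appendix

**Proof of Proposition 1.** Suppose $h_{x-1}$ is nonincreasing and at most $H(0)$. This is true for $x=1$. By (2), $\Delta_x$ solves
$$y'=H(y)-h_{x-1}(s),\qquad y(0)=0.\tag{18}$$
The zero function is a subsolution, so $\Delta_x\ge0$. For $\delta>0$, the function $\Delta_x(\cdot+\delta)$ is a supersolution with nonnegative initial value. Hence $\Delta_x$ is nondecreasing. Therefore $h_x=H(\Delta_x)$ is nonincreasing and at most $H(0)$, which completes the induction. ∎

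**Proof of Lemma 2.** Let $r'$ denote the right derivative. We first show that
$$\Delta_x(s)\ge r'(\mu)\,P(S_x\le\mu s)\qquad(0<\mu<\lambda^*).\tag{19}$$
Put $q=r'(\mu)$ and $f_x(s)=qP(S_x\le\mu s)$, so that $f_x\le f_{x-1}\le q$. For $z\le q$, the maximum in $H(z)$ is attained at some intensity at least $\mu$. Hence
$$f_x'=\mu(f_{x-1}-f_x)\le H(f_x)-H(f_{x-1}).$$
We also have $H(f_{x-1})\ge h_{x-1}$. For $x=1$ this holds because $H\ge0$, and for $x>1$ it follows from (19) for $x-1$. Thus $f_x$ is a subsolution of (18), and (19) follows by induction.

The reference policy has a positive gap only if it uses $\lambda=\beta x/s<\lambda^\circ(x,s)$. In that case concavity gives $r'(\mu)\le J^D(x,s)/x$ for $\lambda\le\mu<\lambda^*$. By (19),
$$g=\int_\lambda^{\lambda^\circ}\big(r'(\mu)-\Delta_x(s)\big)\,d\mu\le\frac{J^D(x,s)}x\int_\lambda^\infty P(S_x>\mu s)\,d\mu=\frac{J^D(x,s)}{xs}\,E(S_x-\beta x)^+.$$
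Chernoff's bound gives $E(S_x-\beta x)^+\le C_\beta e^{-c_\beta x}$. Since $1/(xs)\le\lambda$, we get
$$g\le C_\beta e^{-c_\beta x}J^D(m,\tau)\,\lambda.$$
Up to time $T(u)$, the stock is at least $X(u)$ and the cumulative intensity is at most $u$. This proves (6).

For (7), we may assume $\sigma(u)>0$, so that $\Lambda_{T(u)}=u$. The cap on the intensity then gives
$$\log\frac\tau{\sigma(u)}=\int_0^{T(u)}\frac{dw}{\tau-w}\ge\int_0^{T(u)}\frac{\lambda_w\,dw}{\beta X(\Lambda_w)}=\int_0^u\frac{dz}{\beta X(z)}.\qquad∎$$

**Proof of Theorem 3.** Let $n$ be large and $\varepsilon=n^{-1/2}$.

*The example.* Define
$$r(\lambda)=1-\frac{\lambda\log\lambda-\lambda+1}\varepsilon\qquad(1-\varepsilon\le\lambda\le1).$$
On this interval,
$$r'(\lambda)=-\frac{\log\lambda}\varepsilon,\qquad r''(\lambda)\le-\frac1\varepsilon,\qquad r(\lambda)-\lambda r'(\lambda)=1-\frac{1-\lambda}\varepsilon.$$
The tangent at $1-\varepsilon$ passes through the origin. Extend $r$ along this tangent on $[0,1-\varepsilon]$, and by $2-\lambda$ on $[1,2]$. Then $r$ is concave, $\lambda^*=1$ and $J^*(n,n)\le n$.

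We show that every policy averaging at most $K$ changes has absolute loss
$$\mathcal L\ge c'\sqrt n/(K+1),\tag{20}$$
where $c'>0$ is absolute.

This suffices. Adding $n^{-3}\lambda(2-\lambda)$ to $r$ makes the price strictly decreasing in $\lambda$, so the demand function becomes regular. It changes the revenue of every intensity policy by at most $n^{-2}$, which is negligible against (20) for $K\le n$.

*The optimal policy.* Let $U_x(s)=E\exp(\varepsilon\min\{S_x,s\})$. Direct differentiation, and conditioning on the first jump, give respectively
$$U_x'=\varepsilon e^{\varepsilon s}P(S_x>s),\qquad U_x'=U_{x-1}-(1-\varepsilon)U_x.$$
Consider the candidate $J=\varepsilon^{-1}\log U_x$. Its time derivative is
$$h_x=\frac{A_x}{A_x+\bar A_x},\qquad A_x=P(S_x>s),\qquad\bar A_x=E\big[e^{-\varepsilon(s-S_x)};\,S_x\le s\big].$$
The intensity
$$\lambda^\circ(x,s)=U_{x-1}/U_x=1-\varepsilon+\varepsilon h_x$$
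lies in $[1-\varepsilon,1]$. It satisfies $r'(\lambda^\circ)=J(x,s)-J(x-1,s)$ and $r(\lambda^\circ)-\lambda^\circ r'(\lambda^\circ)=h_x$. So $J$ solves (2) and equals $J^*$.

*Estimates in a central region.* Let
$$\mathcal R=\{(x,s):\ n/2\le s\le n,\ |x-s|\le20\sqrt n\}.$$
By the central limit theorem, $A_x$, $\bar A_x$ and $\varepsilon E(S_x-s)^+$ are bounded below on $\mathcal R$ by a positive absolute constant. The same holds with $x-1$ in place of $x$.

The density of $S_x$ at $z$ is $z/(x-1)$ times that of $S_{x-1}$. Hence
$$\frac{A_x/\bar A_x}{A_{x-1}/\bar A_{x-1}}\ge\frac{E[S_{x-1}\mid S_{x-1}>s]}s\ge1+\frac{E(S_{x-1}-s)^+}s.$$
Since $A_x/\bar A_x=h_x/(1-h_x)$, there is an absolute $\kappa\in(0,1)$ such that, on $\mathcal R$,
$$\kappa\le h_x\le1-\kappa,\qquad h_x-h_{x-1}\ge\kappa\varepsilon.$$
Also $\partial_s\log\lambda^\circ=\varepsilon(h_{x-1}-h_x)$. Therefore, on $\mathcal R$,
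$$\lambda^\circ(x,s)-\lambda^\circ(x-1,s)\ge\frac\kappa n,\qquad\partial_s\lambda^\circ(x,s)\le-\frac\kappa{2n}.\tag{21}$$

Write $d=|\lambda-\lambda^\circ(x,s)|$. The gap is convex in $\lambda$, has minimum zero at $\lambda^\circ$, and has second derivative at least $1/\varepsilon$ where $d<\kappa\varepsilon$. Thus
$$g\ge\tfrac12\min\{d^2/\varepsilon,\ \kappa d\}\quad\text{on }\mathcal R.\tag{22}$$

*A good policy stays in the region.* By (3), $\mathcal L=E\int_0^ng_w\,dw$. We may assume $\mathcal L\le\kappa\sqrt n/2$, since otherwise (20) holds.

Let $\zeta$ be the first time that $|N_w-w|\ge10\sqrt n$, or $n/2$ if that is earlier. Before $\zeta$ the state lies in $\mathcal R$, and (22) gives $|\lambda_w-1|\le2\varepsilon+2g_w/\kappa$. Hence
$$E\int_0^\zeta|\lambda_w-1|\,dw\le2\sqrt n.$$
The variable $N_\zeta-\int_0^\zeta\lambda_w\,dw$ has second moment $EN_\zeta\le n$. So $E|N_\zeta-\zeta|\le3\sqrt n$, and
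$$P(\zeta=n/2)\ge0.7.\tag{23}$$

Put $\ell=n/(40(K+1))$. We distinguish two cases.

*Case 1: $\ell\ge16$.* Let $d_0=\kappa\sqrt\ell/(16n)\le\kappa\varepsilon$ and $\underline g=d_0^2/(2\varepsilon)$. By (22), $d\ge d_0$ implies $g\ge\underline g$ on $\mathcal R$.

Take intensity paths to be right-continuous. Fix $w\le n/4$ and condition on a history with $\zeta>w$. If $|\lambda_w-1|>2\varepsilon$, then $g_w\ge\underline g$.

Otherwise, let $Y$ be the demand in $(w,w+\ell]$ if the intensity is held at $\lambda_w$. Couple this demand to actual sales until the next change. The variable $Y$ is Poisson with mean $\lambda_w\ell$. By Chebyshev's inequality, $|Y-\ell|\le10\sqrt n$ except with probability at most $1/81$. For these values of $Y$, the resulting state is in $\mathcal R$.

By (21), at most $1+\sqrt\ell/8$ of these values leave $d<d_0$ at time $w+\ell$. A Poisson variable with mean $\mu$ has all point probabilities at most $(2e\mu)^{-1/2}$, so each value has probability at most $\ell^{-1/2}$. Together they have probability at most $3/8$.

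Hence, with conditional probability at least $1/2$, either the price changes in $(w,w+\ell]$ or $g_{w+\ell}\ge\underline g$. By (23),
$$P(g_w\ge\underline g)+P(g_{w+\ell}\ge\underline g)+P\big(\text{a change in }(w,w+\ell]\big)\ge0.35.$$
Integrating over $w\in[0,n/4]$ gives
$$2\mathcal L/\underline g+K\ell\ge0.35\,n/4.$$
Since $K\ell\le n/40$, we get $\mathcal L\ge n\underline g/32$. This is a positive absolute constant times $\sqrt n/(K+1)$.

*Case 2: $\ell<16$.* Now $K+1>n/640$. By (23), Markov's inequality and $K\le n$, with probability at least $0.2$ we have $\zeta=n/2$ and at most $2n$ price changes. On this event, $[0,n/2]$ splits into at most $4n$ intervals on which both stock and intensity are constant.

Let $d_1=\kappa/(64n)$. By the second inequality in (21), each interval contains at most $4nd_1/\kappa=1/16$ time units with $d<d_1$. Thus $d\ge d_1$ for at least $n/4$ time units. By (22),
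$$\mathcal L\ge0.2\cdot\frac n4\cdot\frac{d_1^2}{2\varepsilon}.$$
This is a positive absolute constant times $n^{-1/2}$. Since $K+1>n/640$, inequality (20) follows. ∎

## References

Bitran, G. R. and S. V. Mondschein, "Periodic Pricing of Seasonal Products in Retailing," *Management Sci.*, 43 (1997), 64–79.

Brémaud, P., *Point Processes and Queues: Martingale Dynamics*, Springer, New York, 1981.

Çelik, S., A. Muharremoglu and S. Savin, "Revenue Management with Costly Price Adjustments," *Oper. Res.*, 57 (2009), 1206–1219.

Chen, Q., S. Jasin and I. Duenyas, "Real-Time Dynamic Pricing with Minimal and Flexible Price Adjustment," *Management Sci.*, 62 (2016), 2437–2455.

Dütting, P., F. Fischer and M. Klimm, "Revenue Gaps for Static and Dynamic Posted Pricing of Homogeneous Goods," arXiv:1607.07105, 2016.

Ekbatani, F., "Dynamic Run-Out Pricing for Perishable Goods," arXiv:2610.17416, 2026.

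Feng, Y. and G. Gallego, "Optimal Starting Times for End-of-Season Sales and Optimal Stopping Times for Promotional Fares," *Management Sci.*, 41 (1995), 1371–1391.

Gallego, G. and G. van Ryzin, "Optimal Dynamic Pricing of Inventories with Stochastic Demand over Finite Horizons," *Management Sci.*, 40 (1994), 999–1020.

Jakobsen, E. R., A. Picarelli and C. Reisinger, "Improved Order 1/4 Convergence for Piecewise Constant Policy Approximation of Stochastic Control Problems," arXiv:1901.01193, 2019.

Jasin, S., "Reoptimization and Self-Adjusting Price Control for Network Revenue Management," *Oper. Res.*, 62 (2014), 1168–1178.

Krylov, N. V., "Approximating Value Functions for Controlled Degenerate Diffusion Processes by Using Piece-Wise Constant Policies," *Electron. J. Probab.*, 4 (1999).

Ma, W., D. Simchi-Levi and J. Zhao, "Dynamic Pricing (and Assortment) under a Static Calendar," *Management Sci.*, 67 (2021), 2292–2313.

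Perez-Salazar, S., M. Singh and A. Toriello, "The IID Prophet Inequality with Limited Flexibility," arXiv:2210.05634, 2022.

Reiman, M. I. and Q. Wang, "An Asymptotically Optimal Policy for a Quantity-Based Network Revenue Management Problem," *Math. Oper. Res.*, 33 (2008), 257–282.

Wang, Y. and H. Wang, "Constant Regret Resolving Heuristics for Price-Based Revenue Management," *Oper. Res.*, 70 (2022), 3538–3557.
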